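# Sharp Order Thresholds for the Stability of Convolutional Filters with Non Commutative Algebras

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine the filter orders for which the frequency response of a non commutative filter controls its stability. We consider filters of order $K$ in $m\ge2$ contractive shift operators, on models whose frequencies are matrices of size at most $r$. Parada-Mayorga, Butler and Ribeiro state, for every order, that the first order effect of a perturbation is at most its Frobenius norm times the Lipschitz constant of the filter on $r\times r$ matrices. Measuring this constant on contractions, we find two sharp thresholds. Below order $2\log_m r$ their bound holds, even with the operator norm of the perturbation. Between $2\log_m r$ and $4\log_m r$ it holds up to a constant, but the operator norm no longer suffices. Above $4\log_m r$ it fails by a factor exponential in $K-4\log_m r$, already for unitary shifts, two frequencies and a perturbation of rank one. We also prove exponential upper bounds, and we show that scaling the shifts to norm $1/4$ restores an absolute constant up to order $r/90$. The results carry over to algebraic neural networks.

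## I. Introduction

Convolutional architectures are usually analyzed through the frequency responses of their filters. For graph filters, and more generally for commutative algebraic signal models, Lipschitz conditions on a scalar response bound the effect of perturbing the shift operator [2], [3]. These conditions are useful because they are checked in a space much smaller than the space of signals.

Parada-Mayorga, Butler and Ribeiro [1] extend this program to non commutative algebras. Their frequencies are irreducible representations, and the response of a filter is its action on tuples of $r\times r$ matrices, where $r$ is the largest dimension of a frequency. Their Theorem 3 states that the Lipschitz constants of this response bound the sensitivity of the filter, with no loss in $r$ or in the order of the filter.

A perturbation, however, couples two frequencies, and together they occupy up to $2r$ dimensions. The step of [1] that treats this coupling is not valid (Section III). Classical polynomial identities [4] make the statement false at orders around $r\log r$. Identities of $r\times r$ matrices have degree at least $2r$, so they say nothing about filters of moderate order. This leaves open how far the conclusion of [1] extends, and whether its Frobenius norm can be improved to an operator norm. We answer both questions. Our first two contributions are positive.

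**(C1)** Up to order $(2-\varepsilon)\log_m r$, the bound holds with constant one and with the operator norm of the perturbation (Theorem 1).

**(C2)** Up to order $(4-\varepsilon)\log_m r$, the bound holds with the Frobenius norm and a constant $O(1/\varepsilon)$ (Theorem 2).

Our main contribution is that neither range can be extended.

**(C3)** Past each threshold, the corresponding optimal constant grows exponentially in the excess order (Theorem 4).

**(C4)** Up to order $r/90$, the growth of the Frobenius constant is at most exponential, uniformly in $m$. A fixed rescaling of the shifts removes it (Theorem 3).

The closest stability results after [1] are those of Velasco, O'Hare, Rychtenberg and Villar [5]. They hold for arbitrary contractions, but their constants are weighted sums of the absolute values of the filter coefficients, not properties of the response. Navascués and Vértesi [6] use polynomial identities to witness matrix dimension. Our examples have order $O(\log r)$, where no identity exists. We know of no earlier result that locates either threshold.

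Several ideas in the proofs come from elsewhere. Compression to the span of short words is standard in non commutative positivity [7], [8]. Random substitutions with prescribed analytic moments appear in dimension-free Remez inequalities [9]. Our lower bound uses random unitaries as quantum expanders [10], together with Pisier's observation [11] that a tuple which nearly maximizes the tensor norm against an expander must resemble that expander.

## II. Non Commutative Filters and Their Spectral Representations

Let $\mathcal A=\mathbb C\langle g_1,\dots,g_m\rangle$, with $m\ge2$, be the algebra of non commutative polynomials. This is the algebra of multigraph signal processing. A filter is a finite sum $p=\sum_w p_w w$ over words $w$, and its *order* is its degree. We write $|w|$ for the length of $w$, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Let
$$\mathcal D_n=\{X\in M_n(\mathbb C)^m:\ \|X_b\|\le1\text{ for }b=1,\dots,m\}.$$

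**Definition 1.** A tuple of shift operators $S\in\mathcal D_N$ is an *$r$-model* if it is an orthogonal direct sum of irreducible tuples $\Lambda_1,\Lambda_2,\dots$, each of size at most $r$. These tuples are the *frequencies* of the model.

The dimension $N$ and the number of frequencies are unrestricted. Since $p(S)=\bigoplus_k p(\Lambda_k)$, the action of a filter on an $r$-model is determined by its values on $\mathcal D_r$.

**Definition 2.** With $D_p$ denoting the Fréchet derivative of $p$, let
$$\operatorname{Lip}_n(p)=\sup_{X,H\in\mathcal D_n}\|D_p(X)\{H\}\|.$$
The *Lipschitz constant of the response* is $L_0=\operatorname{Lip}_r(p)$.

Thus $\operatorname{Lip}_n(p)$ is the Lipschitz constant of $p$ on $\mathcal D_n$ for the metric $\max_b\|X_b-Y_b\|$. Padding with zeros shows that it is nondecreasing in $n$.

**Remark 1.** Definition 9 of [1] imposes its conditions on all matrices, with no bound on their norm. By Liouville's theorem, only constant responses are then both Lipschitz and integral Lipschitz. A bounded domain is therefore needed, and we use the ball that contains the normalized shifts.

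On this ball the integral Lipschitz constant $L_1$, which bounds the maps $H\mapsto D_{p|X_i}(X)\{HX_i\}$, satisfies $L_0/m\le L_1\le L_0$. Indeed, by the maximum principle each partial derivative attains its largest norm at a unitary tuple. So it is enough to keep track of $L_0$.

## III. Perturbation Model and Stability Constants

The perturbations in [1] have the form $\tilde S_i=S_i+T_{0,i}+T_{1,i}S_i$, with $\|T_{j,i}\|_F\le\delta\|T_{j,i}\|$. The change in the $i$th shift therefore has Frobenius norm at most $\delta(\|T_{0,i}\|+\|T_{1,i}\|)$. Its first order effect is given by the partial derivative $D_{p|S_i}$.

**Definition 3.** For $K\ge1$, let $\kappa_F(K,r)$ and $\kappa_{\rm op}(K,r)$ be the least constants, possibly infinite, such that
$$\|D_{p|S_i}(S)\{T\}\|\le\kappa_F(K,r)\,L_0\|T\|_F,\qquad \|D_{p|S_i}(S)\{T\}\|\le\kappa_{\rm op}(K,r)\,L_0\|T\|$$
for all filters $p$ of order at most $K$, all $r$-models $S$, all $i$ and all $T$.

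Both constants are nondecreasing in $K$. Also $1\le\kappa_F\le\kappa_{\rm op}$, where the first inequality comes from $p=g_1$. For additive perturbations, Theorem 3 of [1], read on $\mathcal D_r$, asserts that $\kappa_F=1$. Removing its factor $\delta$ amounts to bounding $\kappa_{\rm op}$.

To describe the coupling of two frequencies, take $X\in\mathcal D_a$, $Y\in\mathcal D_{a'}$ and an $a\times a'$ matrix $T$, and put
$$\partial_ip(X,Y)\{T\}=\sum_{u,v}p_{ug_iv}\;u(X)\,T\,v(Y).\tag{1}$$
The $(k,l)$ block of $D_{p|S_i}(S)\{T\}$ is $\partial_ip(\Lambda_k,\Lambda_l)\{T_{kl}\}$.

The proof in [1] bounds the blocks with $k\ne l$ through a homomorphism that replaces $f(\Lambda_k)$ by $f(\Lambda_l)$ for every polynomial $f$. This map is not well defined. For two non isomorphic irreducible representations, some polynomial vanishes at the first and not at the second.

**Example 1 (Polynomial identities).** For $r=1$, the filter $g_1g_2-g_2g_1$ has zero response. At a diagonal pair $S$, its partial derivative is $T\mapsto TS_2-S_2T$, which is not zero unless $S_2$ is scalar.

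For general $r$, substitute $2r$ distinct words of equal length into the Amitsur–Levitzki identity [4]. This gives a nonzero filter of order $2r\lceil\log_m2r\rceil$ that vanishes on $\mathcal D_r$. Now take a nonzero filter of least order that vanishes on $\mathcal D_r$. Shorter words are linearly independent as functions on $\mathcal D_r$, so (1) is nonzero for some $i$ and for generic, hence irreducible, $X,Y\in\mathcal D_r$. Therefore $\kappa_F(K,r)=\infty$ for $K\ge2r\lceil\log_m2r\rceil$.

## IV. Stability Theorems

We start with the range in which the bound of [1] is true and can be improved.

**Theorem 1.** If $(K+4)m^{K/2}\le r$, then $\kappa_F(K,r)=\kappa_{\rm op}(K,r)=1$.

*Proof.* See Appendix B-A.

In this range, the computation of one output coordinate fits in $r$ dimensions. The next theorem doubles the range by using the Fourier decomposition and the Frobenius norm.

**Theorem 2.**

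(a) Fix $m\ge2$ and $0<\varepsilon\le1$. For all large $r$,
$$\kappa_F(K,r)\le201/\varepsilon\qquad\text{if }K\le(4-\varepsilon)\log_mr.$$

(b) There is an absolute constant $C$ such that, whenever $r\ge90K^2$,
$$\kappa_F(K,r)\le C(K+\log r)^6\max\{1,\ m^{(K+1)/4}/r\}.$$

*Proof.* See Appendix B-B.

The proof uses the fact that in each term of (1), one of the words $u,v$ has length less than $K/2$. We replace the frequency on that side by a random tuple of size much smaller than $r$. The pair then needs only slightly more than $r$ dimensions, and we show that this excess costs a constant factor. The same comparison between dimensions gives bounds that do not depend on $m$.

**Theorem 3.** Let $r\ge90K$. Then $\kappa_F(K,r)\le8\cdot4^K$. Moreover, if $S$ is an $r$-model with $\|S_b\|\le1/4$ for all $b$, then every filter of order at most $K$ satisfies
$$\|D_{p|S_i}(S)\{T\}\|\le32\,L_0\|T\|_F.$$

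*Proof.* See Appendix B-C.

The response thus certifies stability up to order $r/90$ if it is tested on a ball four times larger than the one containing the shifts. By Example 1, which is unaffected by scaling, the restriction on the order is necessary up to a logarithmic factor.

### A. Lower Bounds

Define
$$\gamma_m=\sup_{k\ge1}\left(\frac{2}{1+(k+1)m^{-k/2}}\right)^{1/(2k)}.$$
Taking $k=8$ gives $\gamma_m>1.0155$ for every $m\ge2$. Taking $k=1$ shows that $\gamma_m\to\sqrt2$ as $m\to\infty$.

**Theorem 4.** Fix $m\ge2$, $\varepsilon>0$ and $1<\gamma<\gamma_m$. For all large $r$,
$$\kappa_F(K,r)\ge\gamma^{\,K-4\log_mr}\qquad\text{for every }K\ge(4+\varepsilon)\log_mr,\tag{2}$$
$$\kappa_{\rm op}(K,r)\ge\gamma^{\,K-2\log_mr}\qquad\text{for every }K\ge(2+\varepsilon)\log_mr.\tag{3}$$
Both bounds are witnessed by homogeneous filters and unitary shifts with exactly two frequencies, which are non isomorphic and of size $r$. In (2) the perturbation has rank one, so $\delta=1$.

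*Proof.* See Appendix C.

The filter has two stages, each matched to one of the two frequencies. No tuple of size $r$ matches both stages, so the response is exponentially small on all of $\mathcal D_r$. A perturbation can move the signal from one frequency to the other between the stages, and the signal then passes both.

**Corollary 1.** Fix $m\ge2$ and $x>0$. Let $K=\lfloor x\log_mr\rfloor$ and let $r\to\infty$. Then, with $c_m=\log_m\gamma_m>0$:

| Order | $\kappa_{\rm op}(K,r)$ | $\kappa_F(K,r)$ |
|---|---|---|
| $x<2$ | $1$ | $1$ |
| $2<x<4$ | at least $r^{c_m(x-2)-o(1)}$ | bounded |
| $x>4$ | at least $r^{c_m(x-2)-o(1)}$ | between $r^{c_m(x-4)-o(1)}$ and $r^{(x-4)/4+o(1)}$ |

Moreover, for large $r$ and every $K$ with $5\log_mr\le K\le r/90$, we have $1.003^K\le\kappa_F(K,r)\le8\cdot4^K$.

*Proof.* Substitute into Theorems 1–4. For the last claim use $K-4\log_mr\ge K/5$ and $1.003^5<1.0155$. ∎

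**Remark 2.** The exponential failure persists under other conventions.

- Since $S_1$ is unitary, the perturbation $T=(TS_1^*)S_1$ is also a relative perturbation with the same norms. As $L_1\le L_0$, the integral Lipschitz condition does not prevent the failure.
- Defining $L_0$ with Frobenius norms increases it by at most a factor $\sqrt r$. This may move the thresholds, but exponential growth still starts by order $O(\log r)$.
- Multiplying the shifts by $\varrho<1$ reduces the derivative of our homogeneous filters by at most the factor $\varrho^{K-1}$. So the radius $1/4$ in Theorem 3 cannot be replaced by any number above $1/\gamma_m$.

### B. Stability of Algebraic Neural Networks

Consider a network $\mathbf x_\ell=\sigma_\ell(p_\ell(S^{(\ell)})\mathbf x_{\ell-1})$, for $\ell=1,\dots,L$, with $\|\mathbf x_0\|=1$. Each $S^{(\ell)}$ is an $r$-model, and each $p_\ell$ has order at most $K$, with $\|p_\ell(S^{(\ell)})\|\le B_\ell$. Each $\sigma_\ell$ is $C_\ell$-Lipschitz and vanishes at zero. Let $\tilde{\mathbf x}_\ell$ be the signals obtained with shifts $S_i^{(\ell)}+T_i^{(\ell)}$.

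**Corollary 2.**

(a) If $\kappa_F(K,r)<\infty$, then up to terms of second order in the perturbations,
$$\|\mathbf x_L-\tilde{\mathbf x}_L\|\le\kappa_F(K,r)\Big(\prod_jC_j\Big)\sum_\ell\Big(\prod_{j\ne\ell}B_j\Big)\operatorname{Lip}_r(p_\ell)\sum_i\|T_i^{(\ell)}\|_F.$$

(b) In the setting of (2), there are a one-layer ReLU network and arbitrarily small rank-one perturbations $T$ such that, for some unit input,
$$\|\mathbf x_1-\tilde{\mathbf x}_1\|\ge\tfrac12\gamma^{\,K-4\log_mr}L_0\|T\|.$$
Here the ReLU acts separately on real and imaginary parts.

*Proof.* See Appendix D.

## V. Discussion and Conclusions

A filter of order $K$ has about $m^K$ coefficients, so the two thresholds correspond to $r^2$ and $r^4$ coefficients. The first is the number of entries of an $r\times r$ matrix. The second is the number of entries of the linear map (1) that couples two frequencies. The bound of [1] holds up to a constant when the filter has at most $r^{4-\varepsilon}$ coefficients, and it fails by a power of $r$ when the filter may have $r^{4+\varepsilon}$.

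The factor $\delta$ is what doubles the admissible order. Between the thresholds it cannot be replaced by a power of $1+\log\delta$, because the example for (3) has $\delta=\sqrt r$ and loses a power of $r$.

We have not determined the exact base of the exponential growth of $\kappa_F$. For $\log r\ll K\ll\sqrt r$, our bounds place it between $\gamma_m$ and $\min\{m^{1/4},4\}$. We also do not know whether $\kappa_F$ tends to one between the thresholds.

## Appendix A. Comparing Matrix Dimensions

We use two elementary facts. First, (1) is a block of a derivative at $X\oplus Y$, so
$$\|\partial_ip(X,Y)\{T\}\|\le\operatorname{Lip}_{a+a'}(p)\,\|T\|\qquad(X\in\mathcal D_a,\ Y\in\mathcal D_{a'}).\tag{4}$$
Second, every block matrix satisfies $\|M\|^2\le\sum_{k,l}\|M_{kl}\|^2$. Hence, if $\|\partial_ip(X,Y)\{T\}\|\le B\|T\|_F$ for all pairs of frequencies of $S$, then $\|D_{p|S_i}(S)\{T\}\|\le B\|T\|_F$. We call this the *reduction to pairs*.

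**Lemma 1.** Let $p$ have order at most $K$, let $N\ge r$, and let $0<c<1$. Put $\beta=(1-c)/(1+c)$ and $\pi_0=\Pr[\operatorname{Bin}(N,\beta)<N-r]$. For $X,H\in\mathcal D_N$ and $|\zeta|=c$,
$$c^2\|D_p(\zeta X)\{H\}\|\le\operatorname{Lip}_r(p)+\pi_0\operatorname{Lip}_N(p).\tag{5}$$
Consequently,
$$(c^{K+1}-\pi_0)\operatorname{Lip}_N(p)\le\operatorname{Lip}_r(p).\tag{6}$$

*Proof.* The Poisson kernel $P_\zeta(z)=(1-c^2)/|z-\zeta|^2$ is at least $\beta$ on the unit circle. Let $\mu$ have an atom of mass $\beta$ at zero and density $P_\zeta-\beta$ with respect to the uniform probability on the circle. Then $\mu$ is a probability measure, and $\int z^j\,d\mu=\zeta^j$ for all $j\ge0$.

Let $Z$ be diagonal with $N$ independent entries of law $\mu$, and put
$$M=D_p(ZX)\{ZH\}\,Z.$$
The entries of $M$ are polynomials in those of $Z$, with no conjugates. Hence $\mathbb EM$ is obtained by setting $Z=\zeta I$, which gives $\mathbb EM=\zeta^2D_p(\zeta X)\{H\}$.

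Let $Q$ be the projection onto the range of $Z$. In each term of $M$, every factor $X_b$ or $H_b$ stands between two copies of $Z$. Therefore $M=D_p(ZXQ)\{ZHQ\}Z$, where $ZXQ$ and $ZHQ$ are tuples of contractions on the range of $Q$. Thus $\|M\|\le\operatorname{Lip}_r(p)$ when $Z$ has rank at most $r$. The complementary event has probability $\pi_0$, and on it $\|M\|\le\operatorname{Lip}_N(p)$. This proves (5).

The polynomial $G(\zeta)=\zeta^2D_p(\zeta X)\{H\}$ has degree at most $K+1$. The maximum principle for $\zeta^{K+1}G(1/\zeta)$ gives $\|G(1)\|\le c^{-K-1}\max_{|\zeta|=c}\|G(\zeta)\|$. Taking the supremum over $X$ and $H$ proves (6). ∎

**Lemma 2.** Let $p$ have order at most $K$, let $r\ge90K$, and put $s=\lfloor r/(8K)\rfloor$. Then $\operatorname{Lip}_{r+s}(p)\le8L_0$.

*Proof.* Apply (6) with $N=r+s$ and $\beta=1/(4K)$. Then $c=(1-\beta)/(1+\beta)\ge1-1/(2K)$, so $c^{K+1}\ge c^{2K}\ge1/4$. Since $s\le\beta N/2$, the Chernoff bound gives $\pi_0\le e^{-\beta N/8}\le e^{-90/32}<1/8$. ∎

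## Appendix B. Proof of the Upper Bounds

### A. Proof of Theorem 1

Fix unit vectors $\xi,\eta$ and put $q=\lfloor K/2\rfloor$. Call a product *short* if it has at most $q$ factors from $S_1,\dots,S_m,T$ and contains $T$ at most once. There are at most $\sum_{j=0}^q(m^j+jm^{j-1})\le(q+2)m^q$ short products.

Let $E$ be spanned by the vectors $A\xi$ and $A^*\eta$ with $A$ short. Then $\dim E\le(K+4)m^{K/2}\le r$. Compress all shifts and $T$ to $E$. By induction on the number of factors, the vectors $A\xi$ and $A^*\eta$ do not change.

Each term of $D_{p|S_i}(S)\{T\}$ has between $1$ and $2q+1$ factors. It is therefore a multiple of $ABA'$, with $A,A'$ short and $B$ a single factor. The number $\langle A^*\eta,BA'\xi\rangle$ is unchanged by the compression. Hence $|\langle\eta,D_{p|S_i}(S)\{T\}\xi\rangle|\le L_0\|T\|$. ∎

### B. Proof of Theorem 2

We first show how to replace one frequency by a small random tuple.

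**Lemma 3.** Let $Y\in\mathcal D_a$, let $\xi\in\mathbb C^a$ be a unit vector, and let $T$ be a linear map on $\mathbb C^a$ of rank at most $\rho$. Let $h\ge\rho\ge1$ and $k\ge0$ be integers. There is a random triple $(T',Y',\xi')$, in which $Y'$ is a tuple of contractions on a space of dimension at most $(k+1)h$, such that
$$\|T'\|\le\|T\|,\qquad\mathbb E\|\xi'\|\le\max\{1,\ \sqrt{\rho\,m^{k+1}}/h\},$$
and, for every word $v$,
$$\mathbb E\,T'v(Y')\xi'=\begin{cases}Tv(Y)\xi&\text{if }|v|=k,\\0&\text{otherwise.}\end{cases}$$

*Proof.* Let $\alpha,\beta\ge0$ be the largest integers with $\rho m^\alpha\le h$ and $m^\beta\le h$. Put $t=\max\{0,k-\alpha-\beta-1\}$. Since $m^{\alpha+\beta+2}>h^2/\rho$, we have $m^t\le\max\{1,\rho m^{k+1}/h^2\}$.

With independent uniform signs $\epsilon_{\nu,b}$, set
$$\psi=\Big(\sum_b\epsilon_{t,b}Y_b\Big)\cdots\Big(\sum_b\epsilon_{1,b}Y_b\Big)\xi.$$
The products $\epsilon_{1,b_1}\cdots\epsilon_{t,b_t}$ are orthonormal. Therefore
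$$\mathbb E\|\psi\|^2\le m^t,\qquad\mathbb E[\epsilon_{1,b_1}\cdots\epsilon_{t,b_t}\psi]=Y_{b_t}\cdots Y_{b_1}\xi.\tag{7}$$

Define subspaces $E_0,\dots,E_k$ of $\mathbb C^a$ as follows.

- For $\nu\le t$, let $E_\nu=\mathbb C\psi$.
- For $t<\nu\le t+\beta$, let $E_\nu$ be spanned by the vectors $v(Y)\psi$ with $|v|=\nu-t$.
- For $\nu>t+\beta$, let $E_\nu$ be spanned by the ranges of $(Tv(Y))^*$ with $|v|=k-\nu$. Here $k-\nu\le\alpha$.

Each has dimension at most $h$. Let $P_\nu$ be the orthogonal projection onto $E_\nu$.

On the external orthogonal sum $\bigoplus_\nu E_\nu$, let $Y'_b$ annihilate $E_k$ and map each $E_{\nu-1}$ to $E_\nu$. It acts by the scalar $\epsilon_{\nu,b}$ if $\nu\le t$, and by $P_\nu Y_b$ if $\nu>t$. This is a contraction. Let $\xi'=\psi\in E_0$. Let $T'$ equal $T$ on $E_k$ and zero on the other summands.

Then $T'v(Y')\xi'=0$ unless $|v|=k$. For $v=g_{b_k}\cdots g_{b_1}$ it equals
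$$\epsilon_{1,b_1}\cdots\epsilon_{t,b_t}\;TP_kY_{b_k}\cdots P_{t+1}Y_{b_{t+1}}\psi.$$
By the choice of the subspaces, the projections with $\nu\le t+\beta$ can be deleted starting from the right, and the others starting from the left. Now apply (7). ∎

We turn to the theorem. By the reduction to pairs, it suffices to bound (1) for $X,Y$ of size at most $r$ and $\|T\|_F=1$. Assume $r\ge90K^2$, which in part (a) holds for large $r$. Let $s$ be as in Lemma 2 and put $h=\lfloor r/(8K^2)\rfloor$. Then $Kh\le s$ and $h\ge r/(9K^2)$.

**Step 1: perturbations of bounded rank.** Let $R$ have rank at most $\rho$, where $1\le\rho\le h$. Let $F_{jk}\{R\}$ be the part of $\partial_ip(X,Y)\{R\}$ with $|u|=j$ and $|v|=k$, so that $j+k\le K-1$.

If $k\le j$, apply Lemma 3 to $R$, $Y$ and a unit vector $\xi$. With $z$ independent and uniform on the unit circle,
$$F_{jk}\{R\}\xi=\mathbb E\big[z^{-j}\,\partial_ip(zX,Y')\{R'\}\xi'\big].$$
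The tuple $Y'$ has size at most $s$. By (4) and Lemma 2, the right side has norm at most $8L_0\|R\|\max\{1,\sqrt{\rho m^{k+1}}/h\}$.

If $j<k$, transpose all matrices and reverse all words. This preserves $L_0$ and exchanges the two sides. Since $\min\{j,k\}+1\le(K+1)/2$ and there are at most $K^2$ pairs $(j,k)$,
$$\|\partial_ip(X,Y)\{R\}\|\le8K^2L_0\|R\|\max\{1,\ \sqrt\rho\;m^{(K+1)/4}/h\}.\tag{8}$$

**Step 2: the small singular values.** For an integer $\rho_0\ge0$, let $T_0$ consist of the first $\rho_0$ terms of a singular value decomposition of $T$. Divide the remaining indices into consecutive groups, where a group starting at index $\nu$ has $\min\{\nu,h\}$ members. The last group may have fewer. There are at most $1+\log_2r+r/h\le1+\log_2r+9K^2$ groups.

The group starting at $\nu$ defines a matrix of rank at most $\min\{\nu,h\}$. Its norm is at most $\nu^{-1/2}$, because $\|T\|_F=1$. Summing (8) over the groups gives, with $C$ absolute,
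$$\|\partial_ip(X,Y)\{T-T_0\}\|\le C(K+\log r)^6L_0\max\{(\rho_0+1)^{-1/2},\ m^{(K+1)/4}/r\}.\tag{9}$$
Taking $\rho_0=0$ proves (b).

**Step 3: the large singular values.** For (a), by monotonicity we may take $K=\lfloor(4-\varepsilon)\log_mr\rfloor$. Put
$$\rho_0=\lfloor r^{\varepsilon/8}\rfloor,\qquad q=\lfloor(1-\varepsilon/6)\log_mr\rfloor,\qquad J=2q+2.$$
For large $r$, the right side of (9) is at most $L_0$, and $0<K-J<J$. It remains to treat $T_0$, which has norm at most one.

Fix unit vectors $\xi,\eta$. Let $E$ be spanned by the vectors $v(Y)\xi$ and the ranges of $(T_0v(Y))^*$, for $|v|\le q$. For large $r$,
$$\dim E\le2m^q(\rho_0+1)\le4r^{1-\varepsilon/24}\le s.$$
Let $Y'$ be the compression of $Y$ to $E$. As in the proof of Theorem 1, $T_0v(Y')\xi=T_0v(Y)\xi$ whenever $|v|<J$. Symmetrically, $X$ has a compression $X'$ to a space of dimension at most $s$, containing $\eta$ and the range of $T_0$, such that $\eta^*u(X')T_0=\eta^*u(X)T_0$ whenever $|u|<J$.

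Let $\phi(k)$ equal $1$ for $|k|\le K-J$, equal $0$ for $|k|\ge J$, and be linear in between. In terms of the Fejér coefficients $\Delta_n(k)=\max\{0,1-|k|/n\}$,
$$\phi=\frac{J\Delta_J-(K-J)\Delta_{K-J}}{2J-K}.$$
Hence $\phi(k)=\int z^k\,d\mu(z)$ for a measure on the circle with total variation $\|\mu\|\le K/(2J-K)$. Since $2J-K\ge(\varepsilon/3)\log_mr$, we get $\|\mu\|\le12/\varepsilon$.

Split each term of (1) with the weights $\phi(|v|)$ and $1-\phi(|v|)$. The first weight vanishes unless $|v|<J$. The second vanishes unless $|v|>K-J$, which forces $|u|<J$. Writing $\mu_1$ for the unit mass at $z=1$, we obtain
$$\eta^*\partial_ip(X,Y)\{T_0\}\xi=\int\eta^*\partial_ip(X,zY')\{T_0\}\xi\,d\mu+\int\eta^*\partial_ip(X',zY)\{T_0\}\xi\,d(\mu_1-\mu).$$
By (4) and Lemma 2, both integrands are bounded by $8L_0$. The total, including the contribution of $T-T_0$, is at most $(9+192/\varepsilon)L_0\le201L_0/\varepsilon$. ∎

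### C. Proof of Theorem 3

Apply Lemma 1 with $N=2r$ and $c=1/4$, so that $\beta=3/5$. Hoeffding's inequality and $r\ge90K$ give
$$\pi_0\le e^{-r/25}\le\tfrac12\,4^{-K-1}.$$
By (6), $\operatorname{Lip}_{2r}(p)\le8\cdot4^KL_0$. In particular $\pi_0\operatorname{Lip}_{2r}(p)\le L_0$, so (5) gives $\|D_p(X/4)\{H\}\|\le32L_0$ for all $X,H\in\mathcal D_{2r}$. The direct sum of two frequencies has size at most $2r$. Both claims now follow from the reduction to pairs. ∎

## Appendix C. Proof of Theorem 4

We use two published results.

- **Strong convergence** (Bordenave and Collins [12]). Let $U_1,\dots,U_m$ be independent Haar unitaries of size $r$. Let them act by $Z\mapsto U_bZU_b^*$ on the traceless matrices with the Frobenius norm. As $r\to\infty$, the norm of any fixed polynomial in these operators converges in probability to the norm of the same polynomial in the generators of the free group $\mathbb F_m$, acting on $\ell^2(\mathbb F_m)$.
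- **Haagerup's inequality** [13]. A linear combination of reduced words of length $k$ acts on $\ell^2(\mathbb F_m)$ with norm at most $k+1$ times the $\ell^2$ norm of its coefficients.

### A. The Two Frequencies

Since $1<\gamma<\gamma_m$, we can fix $k$ and $\lambda$ such that
$$(k+1)m^{-k/2}<\lambda<1,\qquad\theta:=\frac{1+\lambda}2,\qquad\gamma_*:=\theta^{-1/(2k)}>\gamma.$$
Fix $\varepsilon'>0$ with $\gamma_*^{1-4\varepsilon'/\varepsilon}>\gamma$. Then fix $k'$ with $(k'+2)m^{-k'/2}\le m^{-k'/(2+2\varepsilon')}$.

Let $\omega$ be a primitive $m$th root of unity. For $j\in\{-1,0,1\}$ put
$$\mathcal E_j(Z)=\frac1m\sum_{b=1}^m\omega^{jb}\,U_bZU_b^*.$$
These maps preserve the traceless matrices, and $\mathcal E_0(I)=I$ and $\mathcal E_{\pm1}(I)=0$. The coefficients of $\mathcal E_j^n$ have $\ell^2$ norm $m^{-n/2}$. By the two cited results, for every large $r$ there are unitaries such that, on traceless matrices,
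$$\|\mathcal E_j^k\|\le\lambda\quad(j=-1,0,1),\qquad\|\mathcal E_0^{k'}\|\le m^{-k'/(2+2\varepsilon')}.\tag{10}$$
Fix such a tuple $U$. Let $\ell$ be the least multiple of $k'$ that is at least $(1+\varepsilon')\log_mr$. Then
$$\|\mathcal E_0^\ell\|\le r^{-1/2}\quad\text{on traceless matrices.}\tag{11}$$

Define $V_b=\omega^bU_b$. For any tuple $W$ write $\hat W_b=\omega^{-b}W_b$, so that $\hat V=U$.

A matrix commuting with $U$ is fixed by $\mathcal E_0$, so it is scalar by (10). Thus the unitary tuples $U$ and $zV$, for $|z|=1$, are irreducible. If $zV_bZ=ZU_b$ for all $b$, then $\mathcal E_1(Z)=\bar zZ$, which forces $Z=0$. Hence $zV$ and $U$ are not isomorphic.

### B. No Tuple of Size $r$ Matches Both Frequencies

For a tuple $W$ of size $a$, define an operator on the $a\times r$ matrices, with the Frobenius norm, by
$$\Phi(W)Z=m^{-k}\sum_{|w|=k}w(W)\,Z\,w(U)^*.$$
Then $\Phi(U)=\mathcal E_0^k$. The operator $\Phi(\hat W)$ is given by the same formula with $V$ in place of $U$.

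**Lemma 4.** Every $W\in\mathcal D_r$ satisfies $\|\Phi(W)\|\,\|\Phi(\hat W)\|\le\theta$.

*Proof.* Call the two norms $\alpha_1$ and $\alpha_2$. Choose matrices of unit Frobenius norm with
$$\alpha_1=\operatorname{tr}(H_1^*\,\Phi(W)G_1),\qquad\alpha_2=\operatorname{tr}(H_2^*\,\Phi(\hat W)G_2).$$
Form the $r\times2r$ matrices $G=[G_1\ G_2]$ and $H=[H_1\ H_2]$. Put $A=(G^*G)^{1/2}$ and $B=(H^*H)^{1/2}$. Both have rank at most $r$ and Frobenius norm $\sqrt2$.

Let $\tilde U=U\oplus V$ and $A_w=w(\tilde U)Aw(\tilde U)^*$. With $\|\cdot\|_q$ denoting Schatten norms,
$$\alpha_1+\alpha_2=m^{-k}\sum_{|w|=k}\operatorname{tr}\big(w(W)\,G\,w(\tilde U)^*H^*\big)\le m^{-k}\sum_{|w|=k}\|A_wB\|_1.$$
Here we used $\|w(W)\|\le1$ and the polar decompositions of $G$ and $H$. Hölder's inequality gives the standard fidelity estimate
$$\|A_wB\|_1\le\|A_w^{1/2}\|_4\,\|A_w^{1/2}B^{1/2}\|_2\,\|B^{1/2}\|_4=\big(2\operatorname{tr}A_wB\big)^{1/2}.$$
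By concavity of the square root,
$$(\alpha_1+\alpha_2)^2\le2\operatorname{tr}\big(\tilde{\mathcal E}(A)B\big),\qquad\text{where }\ \tilde{\mathcal E}(A)=m^{-k}\sum_{|w|=k}A_w.\tag{12}$$

Let $P_1,P_2$ project onto the two summands of $\mathbb C^{2r}$. Let $\Pi$ be the orthogonal projection of $M_{2r}(\mathbb C)$ onto the span of $P_1$ and $P_2$. The map $\tilde{\mathcal E}$ acts as $\mathcal E_0^k$ on the diagonal blocks and as $\mathcal E_{\pm1}^k$ on the other two. By (10), it is the identity on the range of $\Pi$, and it preserves the orthogonal complement, where its norm is at most $\lambda$.

Now we use the rank. Let $Q$ project onto the range of $A$. Since $\|AP_j\|_F=\|G_j\|_F=1$,
$$0\le\operatorname{tr}(AP_j)=\operatorname{tr}(P_jQ\,AP_j)\le\|QP_j\|_F.$$
Therefore
$$x^2:=\|\Pi A\|_F^2=\frac1r\sum_{j=1}^2(\operatorname{tr}AP_j)^2\le\frac{\|Q\|_F^2}r\le1.$$
Likewise $y:=\|\Pi B\|_F\le1$. It follows that
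$$\operatorname{tr}\big(\tilde{\mathcal E}(A)B\big)\le xy+\lambda\sqrt{(2-x^2)(2-y^2)}\le2\lambda+\frac{1-\lambda}2(x^2+y^2)\le1+\lambda.$$
By (12), $\alpha_1\alpha_2\le(\alpha_1+\alpha_2)^2/4\le\theta$. ∎

### C. From Matrix Coefficients to Scalar Coefficients

The polynomial $\Phi$ has matrix coefficients. To obtain a filter, we pass from vectors to matrices and back, using $\ell$ letters each time. Fix a unit vector $\xi_0\in\mathbb C^r$. With all sums in this subsection taken over $|w|=\ell$, put
$$\Sigma=m^{-\ell}\sum_ww(U)\xi_0\xi_0^*w(U)^*,\qquad\Sigma'=m^{-\ell}\sum_ww(U)^*\xi_0\xi_0^*w(U).$$
Using pseudoinverses, define
$$a_w=m^{-\ell/2}\,\Sigma^{-1/2}w(U)\xi_0,\qquad a'_w=m^{-\ell/2}\,\Sigma'^{-1/2}w(U)^*\xi_0.$$
Then $\sum_wa_wa_w^*\le I$ and $\sum_wa'_wa_w'^*\le I$. Define
$$\mathcal I(W)\xi=m^{-\ell/2}\sum_ww(W)\,\xi\,a_w^*,\qquad\mathcal O(W)Z=m^{-\ell/2}\sum_ww(W)\,Z\,a'_w.$$

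**Lemma 5.** For every tuple of contractions $W$, we have $\|\mathcal I(W)\|\le1$ and $\|\mathcal O(W)\|\le1$. For every $n\ge1$,
$$\|\mathcal O(U)\Phi(U)^n\mathcal I(U)\|\ge c_0:=(1-\lambda)/2.$$

*Proof.* We can write $\mathcal I(W)\xi=MF^*$, where $M$ has columns $m^{-\ell/2}w(W)\xi$ and $F$ has columns $a_w$. Since $\|M\|_F\le\|\xi\|$ and $\|F\|\le1$, we get $\|\mathcal I(W)\|\le1$. The same argument applies to $\mathcal O(W)^*\eta=m^{-\ell/2}\sum_ww(W)^*\eta\,a_w'^*$.

Substitution gives $\mathcal I(U)\xi_0=\Sigma^{1/2}$ and $\mathcal O(U)^*\xi_0=\Sigma'^{1/2}$. Both have Frobenius norm one. Since $\Sigma=\mathcal E_0^\ell(\xi_0\xi_0^*)$, (11) gives $\operatorname{tr}\Sigma^2\le2/r$. By Hölder's inequality,
$$1=(\operatorname{tr}\Sigma)^3\le(\operatorname{tr}\Sigma^{1/2})^2\operatorname{tr}\Sigma^2.$$
Thus the component of $\Sigma^{1/2}$ along $I/\sqrt r$ is at least $1/\sqrt2$, and its traceless part has Frobenius norm at most $1/\sqrt2$. The same holds for $\Sigma'^{1/2}$, by the adjoint of (11). Using (10),
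$$\xi_0^*\,\mathcal O(U)\Phi(U)^n\mathcal I(U)\,\xi_0=\operatorname{tr}\big(\Sigma'^{1/2}\mathcal E_0^{nk}(\Sigma^{1/2})\big)\ge\frac{1-\lambda^n}2\ge c_0.\qquad∎$$

### D. The Filters

For $n\ge1$ define
$$f(W)=\mathcal O(W)\Phi(W)^n\mathcal I(W),$$
$$p(W)=f(\hat W)\,W_1\,f(W),\qquad p^\circ(W)=\mathcal O(\hat W)\Phi(\hat W)^n\,W_1\,\Phi(W)^n\mathcal I(W).$$
In $p^\circ$, the matrix $W_1$ acts by left multiplication.

When these expressions are expanded, the factors acting on the right combine into scalars $a_v^*\,w(U)^*a'_u$ that do not depend on $W$. So $f$, $p$ and $p^\circ$ are homogeneous elements of $\mathcal A$. The filter $p$ has order $2d+1$, with $d=2\ell+nk$. The filter $p^\circ$ has order $2d^\circ+1$, with $d^\circ=\ell+nk$.

**The responses are small.** By Lemmas 4 and 5, both $p$ and $p^\circ$ have norm at most $\theta^n$ on $\mathcal D_r$. Suppose a homogeneous filter of order at most $K$ has this bound. Then its norm at $X+zH$ is at most $(1+1/K)^K\theta^n$ for $X,H\in\mathcal D_r$ and $|z|=1/K$. Cauchy's estimate gives
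$$L_0\le eK\theta^n.\tag{13}$$

**The couplings are large.** Since $\|f(U)\|\ge c_0$, there is a rank-one matrix $T$ of norm one with $\|f(U)Tf(U)\|\ge c_0^2$. In the polynomial $z\mapsto\partial_1p(zV,U)\{T\}$, the coefficient of $z^d$ comes from differentiating the middle letter. It equals $f(\hat V)Tf(U)=f(U)Tf(U)$. Hence, for some $z$ with $|z|=1$,
$$\|\partial_1p(zV,U)\{T\}\|\ge c_0^2.$$
Take the model $S=zV\oplus U$, and perturb $S_1$ by placing $T$ in the upper right block. By (13),
$$\kappa_F(K,r)\ge\frac{c_0^2\,\theta^{-n}}{eK}\qquad\text{if }4\ell+2nk+1\le K.\tag{14}$$

For $p^\circ$ take $T=I$. The coefficient of $z^{d^\circ}$ in $\partial_1p^\circ(zV,U)\{I\}$ is $\mathcal O(U)\Phi(U)^{2n}\mathcal I(U)$, which has norm at least $c_0$. In the same way,
$$\kappa_{\rm op}(K,r)\ge\frac{c_0\,\theta^{-n}}{eK}\qquad\text{if }2\ell+2nk+1\le K.\tag{15}$$

**Choice of $n$.** To prove (2), put $x=K-4\log_mr$. Then $x\ge\varepsilon\log_mr$ and $K\le(1+4/\varepsilon)x$. The largest $n$ allowed in (14) satisfies
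$$2nk\ge K-4\ell-2k\ge(1-4\varepsilon'/\varepsilon)\,x-4k'-2k.$$
In particular $n\ge1$ for large $r$. Since $\theta^{-n}=\gamma_*^{2nk}$, (14) yields
$$\kappa_F(K,r)\ge\frac{c'}x\,\gamma_*^{(1-4\varepsilon'/\varepsilon)x},$$
with $c'>0$ independent of $K$ and $r$. By the choice of $\varepsilon'$, this exceeds $\gamma^x$ once $x$ is large. As $x\ge\varepsilon\log_mr$, that holds for all large $r$, uniformly in $K$. The same computation with $x=K-2\log_mr$ and (15) proves (3). ∎

## Appendix D. Proof of Corollary 2

(a) Put $\Delta_\ell=\|p_\ell(\tilde S^{(\ell)})-p_\ell(S^{(\ell)})\|$. Up to second order terms, $\Delta_\ell\le\kappa_F(K,r)\operatorname{Lip}_r(p_\ell)\sum_i\|T_i^{(\ell)}\|_F$. As in [1], we have $\|\mathbf x_\ell\|\le\prod_{j\le\ell}C_jB_j$ and
$$\|\mathbf x_\ell-\tilde{\mathbf x}_\ell\|\le C_\ell\Delta_\ell\|\mathbf x_{\ell-1}\|+C_\ell(B_\ell+\Delta_\ell)\|\mathbf x_{\ell-1}-\tilde{\mathbf x}_{\ell-1}\|.$$
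Iterating and keeping the first order terms gives the claim.

(b) Use the filter and model of (14), and let $T$ be any multiple of the perturbation used there. It is strictly block upper triangular, so every product containing it twice vanishes. Therefore $p(\tilde S)-p(S)=D_{p|S_1}(S)\{T\}$ exactly. Let $\mathbf x$ be a unit vector attaining the norm of this matrix. The ReLU satisfies $\sigma(\mathbf y)-\sigma(-\mathbf y)=\mathbf y$. Hence, for one of the inputs $\mathbf x$ and $-\mathbf x$, the outputs differ by at least $\frac12\|p(\tilde S)-p(S)\|$. ∎
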